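# A Weak Random Prior Gives Constant-Factor Approximations for Unique Games and for Late Fusion Clustering with Balanced View Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Late fusion handles incomplete multi-view clustering (IMVC) by relabeling one base partition per view so that all of them agree with a consensus. Liu et al. observed that even a poor prior partition improves this alignment, and asked what kind of prior is needed. We give a worst-case answer for hard partitions and fixed view weights. Without a prior, the Unique Games Conjecture rules out every constant approximation of the disagreement, already for two clusters. Suppose instead that each sample independently receives its label in a reference partition with probability $\gamma$, and a uniformly random label otherwise. For two clusters and every missing pattern, we find in polynomial time a consensus whose expected disagreement is $O(\log(1/\gamma))$ times that of the reference. For $k$ clusters the factor is $O(kb^{-2}\log(k/\gamma))$, provided any two reference clusters together fill a weighted fraction $b$ of every overlap of two views. Under the randomized Exponential Time Hypothesis, this condition cannot be dropped for $k=3$ and small $\gamma$. Both bounds follow from a general theorem: with such a prior, the minimization version of Unique Games has an $O(\log(1/\gamma))$-approximation on every weighted graph and over every alphabet.

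**Index Terms**—incomplete multi-view clustering, late fusion, prior knowledge, unique games, approximation algorithms

## 1 Introduction

Incomplete multi-view clustering groups samples when each view covers only some of them. One family of methods imputes the missing kernel entries [2]. A second family, late fusion, clusters each view separately and then aligns the resulting base partitions [1], [3].

Liu et al. [1] added a term that pulls the consensus toward a prior partition $\mathbf H_0$. In their experiments the prior is usually worse than unregularized fusion, yet the combination beats both. They attribute the gain to avoiding local optima and ask what kind of $\mathbf H_0$ should be used.

We study whether a prior that is barely better than guessing can make the alignment provably easier. There are three obstacles.

i) *The data alone are not enough.* Aligning incomplete partitions contains Min-Uncut, which has no constant-factor approximation under the Unique Games Conjecture (UGC) [4]–[6].

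ii) *The prior alone is not enough.* Matching each view to a weak prior misaligns a constant fraction of the small views, even when the base partitions are perfect.

iii) *Pooling the prior is circular.* Prior labels from different views can be combined only after those views have been aligned.

We overcome these obstacles with a multilevel algorithm. It merges vertices of the alignment graph without looking at the prior, and solves the merged problem using half of the pooled labels. It then uses the other half as a regularizer, only where the current solution has a residual. Our contributions are as follows.

1. For a prior with independent noise and advantage of order $\gamma$, we approximate Unique Games within $O(\log(1/\gamma))$. The factor does not depend on the size, degrees, weights or alphabet of the game (Theorem 1).
2. With the same prior, we approximate late fusion within a factor independent of the numbers of samples and views. This holds for every missing pattern when $k=2$, and for balanced overlaps when $k\ge3$ (Theorem 2). For $k=2$ and a small error rate $\delta$, the factor is $1+O(\delta)$ (Theorem 3).
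3. Under standard complexity hypotheses, neither the prior nor the overlap condition can be dropped (Theorem 4).

## 2 Related Work

### 2.1 Late Fusion with Incomplete Views

There are $n$ samples, $m$ views and $k\ge2$ clusters. View $p$ observes a set $S_p$ of $n_p\ge1$ samples and has a base partition $h_p:S_p\to[k]$, whose clusters may be empty. Every sample lies in some view. The method of [1] maximizes

$$\operatorname{Tr}\Big(\mathbf H^\top\sum_{p}\beta_p\mathbf H_p\mathbf W_p\Big)+\lambda\operatorname{Tr}(\mathbf H^\top\mathbf H_0) \tag{1}$$

over the consensus $\mathbf H$, the alignments $\mathbf W_p$, the missing rows of the base matrices $\mathbf H_p$, and the weights $\beta_p$. Partitions and permutations are relaxed there to matrices with orthonormal columns.

We consider the unrelaxed problem, with 0/1 indicator matrices, true permutations and arbitrary fixed weights $\beta_p>0$. The best imputation then copies the consensus, and the first term of Eq. (1) becomes $n\sum_p\beta_p-F$, where

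$$F(y,\pi)=\sum_{p=1}^m\beta_p\sum_{i\in S_p}\mathbf 1[\pi_p(h_p(i))\ne y_i]. \tag{2}$$

Here $y\in[k]^n$, and each $\pi_p$ lies in the symmetric group $\mathfrak S_k$. We seek a multiplicative approximation of the disagreement $F$.

### 2.2 Unique Games

A *game* consists of a loopless multigraph $(V,E)$ and an alphabet $\Lambda$. Each edge $e=(u,v)$ has a weight $w_e>0$ and a permutation $\rho_e$ of $\Lambda$. A labeling $x$ satisfies $e$ if $\rho_e(x_u)=x_v$. We also allow vertex costs $\varphi_v:\Lambda\to\mathbb R_{\ge0}$, which can represent loops, and put

$$\operatorname{cost}(x)=\sum_{e\text{ not satisfied}}w_e+\sum_v\varphi_v(x_v).$$

A *partial* labeling may leave a vertex blank, written $x_v=\bot$. Every edge at a blank vertex counts as not satisfied, and $\varphi_v(\bot)=\max_a\varphi_v(a)$.

Without a prior, the known factors are $O(\log|V|)$ for Unique Games [7] and $O(\sqrt{\log|V|})$ for Min-Uncut [8]. If a fraction $1-\varepsilon$ of the weight is satisfiable, one can satisfy $1-O(\sqrt{\varepsilon\log|\Lambda|})$ [9], which is optimal under the UGC [5].

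### 2.3 Optimization with Noisy Predictions

The closest results are those of Cohen-Addad et al. [10] and Ghoshal et al. [11], whose prediction model we follow. The former improve the Goemans–Williamson ratio for Max-Cut by $\tilde\Omega(\gamma^4)$, using only pairwise independence. Both obtain nearly optimal solutions of Boolean problems with large degrees. Their losses are proportional to the total weight, so they give no approximation factor for the violated weight.

Noisy labels have also been used for $k$-means on complete data [12], [13], and for recovering labels when the edge errors are random [14]. In our setting the constraints and their errors are adversarial.

We borrow several ideas. Our coarsening combines random ball partitions [15], tree embeddings [16] and Räcke's conversion of stretch into congestion [17]. Distortion that depends only on the size of a neighborhood appears in [18]. Our refinement adapts iterative compression [19] and the cut relaxation of [20]. The multilevel form is familiar from graph partitioning [21], and Theorem 3 reuses a prior by adding noise, as in data fission [22].

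## 3 Prior-Guided Multilevel Fusion

### 3.1 Formulation

#### 3.1.1 Prior Knowledge

Fix a reference labeling $x^*$, which may be partial and need not be optimal. Let $0<\gamma\le1/2$.

A random label $z$ is *$\gamma$-bounded* if $\Pr[z=a]-\Pr[z=a']\le2\gamma$ for all $a,a'$. It *favors $a^*$ by $\gamma$* if $\Pr[z=a^*]-\Pr[z=a]\ge\gamma$ for all $a\ne a^*$.

A *$\gamma$-prior for $x^*$* is a family of independent $\gamma$-bounded labels $z_v$ such that $z_v$ favors $x^*_v$ by $\gamma$ whenever $x_v^*\ne\bot$. The instance and the reference are fixed before the prior is drawn.

The main example is the *symmetric prior*, in which $z_v$ equals $x_v^*$ with probability $\gamma$ and is uniform otherwise. Also, any independent labels that are each correct with probability at least $3/4$ form a $\frac12$-prior.

All expectations below are over the prior and the algorithm's randomness.

**Theorem 1.** *There is a randomized algorithm that, given a game, $\gamma$, and a $\gamma$-prior for a partial labeling $x^*$, returns a labeling $x$ with*

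$$\mathbb E\operatorname{cost}(x)\le O(\log(1/\gamma))\cdot\operatorname{cost}(x^*).$$

*The implied constant is absolute. The expected running time is polynomial in the size of the game, uniformly in $\gamma$.*

In particular, if the reference satisfies a fraction $1-\varepsilon$ of a Unique Games or Max-Cut instance, the output satisfies $1-O(\varepsilon\log(1/\gamma))$ in expectation.

#### 3.1.2 Balanced Overlaps

Give sample $i$ the weight $\nu_i=1/\sum_{p:\,i\in S_p}\beta_p$. Write $\nu(S)=\sum_{i\in S}\nu_i$ and $S_{pq}=S_p\cap S_q$. A partition $y^*$ has *$b$-balanced overlaps* if, for all views $p,q$ (including $p=q$) and all clusters $j\ne j'$,

$$\nu\big(\{i\in S_{pq}:y^*_i\in\{j,j'\}\}\big)\ge b\,\nu(S_{pq}). \tag{3}$$

Overlaps may be empty, and a nonempty overlap may miss one cluster entirely. For $k=2$, Eq. (3) always holds with $b=1$. In general $b\le2/k$.

**Theorem 2.** *Let $(y^*,\pi^*)$ be any solution of Eq. (2) in which $y^*$ has $b$-balanced overlaps, with $b>0$. Given $b$, $\gamma$ and a $\gamma$-prior for $y^*$, one can compute in expected polynomial time a solution with*

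$$\mathbb E\,F(y,\pi)\le O\big(kb^{-2}\log(k/\gamma)\big)\cdot F(y^*,\pi^*).$$

*For $k=2$ the factor is $O(\log(1/\gamma))$ for every missing pattern.*

**Theorem 3.** *Let $k=2$ and let $(y^*,\pi^*)$ be any solution. Given independent labels $z_i$, each differing from $y_i^*$ with probability at most $\delta\le1/16$, one can compute in expected polynomial time a solution with $\mathbb E\,F(y,\pi)\le(1+O(\delta))F(y^*,\pi^*)$.*

### 3.2 Multilevel Optimization

The algorithm for games has three steps: coarsening, voting and refinement.

#### 3.2.1 Coarsening without the Prior

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Given a connected game and an integer $s\ge2$, one can sample in expected polynomial time a connected game on a vertex set $V'$, over the same alphabet, such that:*

*(a) Every labeling of $V'$ lifts in polynomial time to a labeling of $V$ of no greater cost.*

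*(b) If $|V'|>1$, each $c\in V'$ has a list $\mathcal L_c\subseteq V$ of size $s$. The lists are disjoint, and each listed vertex $u$ has a known permutation $\tau_u$ of $\Lambda$.*

*(c) For every partial labeling $x^*$ of $V$ there is a partial labeling $x'$ of $V'$, depending on the sampled game, with $\mathbb E\operatorname{cost}(x')\le C_0\log s\cdot\operatorname{cost}(x^*)$. If $|V'|>1$ and $x'_c\ne\bot$, then at least $15/16$ of the vertices $u\in\mathcal L_c$ satisfy $x_u^*\ne\bot$ and $\tau_u(x_u^*)=x'_c$.*

*Proof.* A *scheme* consists of the following data.

- A rooted forest whose nodes $t$ have locations $\iota(t)\in V$. The map $\iota$ is a bijection from the leaves to $V$. Each root has exactly one child, at the same location.
- For each non-root $t$, a graph path $\omega_t$ from $\iota(t)$ to the location of its parent.
- If $|V|>s$, disjoint lists $\mathcal L_c\subseteq V\setminus\{\iota(c)\}$ of size $s$ for the roots $c$, and a path $\omega'_u$ from each $u\in\mathcal L_c$ to $\iota(c)$. If $|V|\le s$, there is one root and no list.

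Let $D_t$ be the total weight of the edges with exactly one end among the leaves below $t$. For $f\in E$ define

$$\operatorname{load}(f)=\sum_{t\text{ non-root}}D_t\mathbf 1[f\in\omega_t]+\sum_{c\text{ root}}\frac{D_c}{s}\sum_{u\in\mathcal L_c}\mathbf 1[f\in\omega'_u].$$

*Step 1: a scheme gives a game.* We first define a game on all nodes of the forest. The tree edge above $t$ has weight $D_t$ and the permutation obtained by composing the constraints along $\omega_t$. The leaves keep their vertex costs.

Each original edge $e=(u,v)$ is replaced by a surrogate of weight $w_e$. If $u$ and $v$ lie in one tree, the surrogate requires that the label of their lowest common ancestor, propagated down to $u$ and $v$, satisfy $e$. This is a vertex cost at that ancestor. Otherwise the surrogate makes the same requirement of the labels of the two roots, and is an edge between them.

If the leaf labels violate $e$, then either its surrogate is violated or some tree edge whose weight includes $w_e$ is violated. So restricting a labeling to the leaves does not increase its cost.

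Let $V'$ be the set of roots, joined by their surrogate edges. This graph is connected. Let $\varphi'_c(a)$ be the least cost inside the tree of $c$ when $c$ has label $a$. Dynamic programming computes $\varphi'_c$ and the lifting in (a). For (b), let $\tau_u$ be the permutation along $\omega'_u$. Since a root has one child,

$$\max_a\varphi'_c(a)-\min_a\varphi'_c(a)\le D_c. \tag{4}$$

Let $B$ be the set of edges not satisfied by $x^*$. Fill the blanks of $x^*$ arbitrarily to get $\bar x$, and label each node $t$ by $\bar x_{\iota(t)}$. A tree edge is violated only if its path meets $B$. The surrogate of $e$ is violated only if $e\in B$ or a tree edge used in its propagation is violated. This labeling therefore costs at most

$$\operatorname{cost}(x^*)+2\sum_{t\text{ non-root}}D_t\mathbf 1[\omega_t\text{ meets }B].$$

Define $x'$ by restricting it to the roots, and then blanking every root for which more than $1/16$ of the list paths meet $B$. By Eq. (4), blanking $c$ adds at most $2D_c$. Hence

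$$\operatorname{cost}(x')\le\operatorname{cost}(x^*)+32\sum_{f\in B}\operatorname{load}(f).$$

List paths are nonempty. So if $\omega'_u$ avoids $B$, then $x_u^*\ne\bot$ and $\tau_u(x_u^*)=x^*_{\iota(c)}$. To finish (c), it suffices to sample a scheme with

$$\mathbb E\operatorname{load}(f)\le O(\log s)\,w_f\qquad\text{for every }f\in E. \tag{5}$$

*Step 2: a scheme for given lengths.* Fix lengths $\ell_f>0$, and let $d$ be their shortest-path metric. We construct a random scheme, all of whose paths are shortest paths, such that

$$\mathbb E\sum_f\ell_f\operatorname{load}(f)\le O(\log s)\sum_f\ell_fw_f. \tag{6}$$

The sum on the left equals $\sum_ew_e\operatorname{len}(e)$. If the ends of $e$ lie in one tree, $\operatorname{len}(e)$ is the length of the tree path between them. Otherwise it is the length of their two paths to the roots, plus the mean list distance of each root. We show that $\mathbb E\operatorname{len}(e)\le O(\log s)\,d(u,v)$ for every $e=(u,v)$.

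We use the following form of the theorem of [16], obtained by locating each cluster of its hierarchical decomposition at one of the cluster's points. For a metric on at most $s$ points, one can sample in polynomial time a rooted tree whose leaves are the points and whose nodes are located at points. With tree edges measured by the distances between locations, every leaf-to-root path has length $O(\text{diameter})$, and the path between leaves $u,v$ has expected length $O(\log s)\,d(u,v)$. After adding a root, this settles the case $|V|\le s$.

Suppose $|V|>s$. Let $R(v)$ be the least radius at which the closed ball around $v$ contains at least $s+1$ vertices. The function $R$ is positive and 1-Lipschitz.

Scan the vertices by increasing $R$. Declare $c$ a *center* if its ball of radius $R(c)$ is disjoint from the balls of earlier centers, and take its list from that ball. Every vertex $o$ then has a center $c(o)$ with $R(c(o))\le R(o)$ and $d(o,c(o))\le2R(o)$.

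Choose $\theta$ uniformly in $[1/8,1/4]$, and independently order $V$ at random. Put each $v$ in the cell of the first $o$ with $d(v,o)\le\theta R(o)$. Each cell has at most $s$ vertices.

Build the tree of [16] on the cell of $o$, and attach it below a node located at $c(o)$. Use one such node per center that receives a nonempty cell, and put a root above it.

Call $o$ a *candidate* for $v$ if $d(v,o)\le R(o)/4$. The Lipschitz property then gives

$$\tfrac45R(v)\le R(o)\le\tfrac43R(v),\qquad d(v,o)\le\tfrac13R(v).$$

Thus $v$ has at most $s$ candidates. Sort the at most $2s$ candidates of $u$ or $v$ by $\min\{d(u,o),d(v,o)\}/R(o)$.

The vertices $u,v$ fall in different cells only if the first candidate to capture either of them captures exactly one. For the $j$-th sorted candidate $o$, this requires $\theta$ to lie in an interval of length at most $d(u,v)/R(o)$. It also requires $o$ to precede the first $j-1$ sorted candidates in the random order. Therefore

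$$\Pr[u,v\text{ in different cells}]\le\frac{10\,d(u,v)}{\min\{R(u),R(v)\}}\sum_{j=1}^{2s}\frac1j.$$

If they are in different cells, then

$$\operatorname{len}(e)=O\big(R(u)+R(v)\big)=O\big(\min\{R(u),R(v)\}+d(u,v)\big).$$

If they are in one cell, the bound of [16] applies conditionally on the cells. The two cases together prove Eq. (6).

*Step 3: all edges at once.* The case $E=\emptyset$ is trivial. Let $M=|E|\ge1$, and run $T=\lceil M\ln M\rceil+1$ rounds, starting from $g_f=1$ for all $f$. In each round put

$$P_f=\frac{g_f}{\sum_{f'}g_{f'}},\qquad \ell_f=\frac{P_f+1/M}{w_f}.$$

Then $\sum_f\ell_fw_f=2$. By Eq. (6) and Markov's inequality, a constant expected number of trials gives a scheme with $\sum_f\ell_f\operatorname{load}(f)\le\kappa$, for a fixed $\kappa=O(\log s)$.

The numbers $\eta_f=\operatorname{load}(f)/(\kappa Mw_f)$ satisfy $\eta_f\le1$ and $\sum_fP_f\eta_f\le1/M$. Multiply each $g_f$ by $1+\eta_f$.

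After $T$ rounds, $\sum_fg_f\le Me^{T/M}\le e^{2T/M}$. Since $1+\eta\ge2^\eta$ on $[0,1]$, the values of $\eta_f$ over all rounds sum to at most $3T/M$. The scheme of a uniformly random round thus has $\mathbb E\operatorname{load}(f)\le3\kappa w_f$, which is Eq. (5). □

#### 3.2.2 Voting

**Lemma 2.** *Consider $N\ge128/\gamma^2$ independent $\gamma$-bounded labels, at least $5/6$ of which favor $a^*$ by $\gamma$. Then $a^*$ is the unique most frequent label, except with probability at most $e^{-\gamma^2N/16}$.*

*Proof.* The expected count of $a^*$ exceeds that of every other label by at least $(\frac56\gamma-\frac16\cdot2\gamma)N=\gamma N/2$. Let $Z$ be the Euclidean distance between the vector of counts and its mean. Failure implies $Z\ge\gamma N/\sqrt8$.

Independence gives $\mathbb EZ^2\le N$, so $\mathbb EZ\le\gamma N/\sqrt{128}$. Changing one label changes $Z$ by at most $\sqrt2$. The bounded differences inequality [23] gives $\Pr[Z\ge\mathbb EZ+t]\le e^{-t^2/N}$. Take $t=3\gamma N/\sqrt{128}$. □

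#### 3.2.3 Refinement with the Prior as a Regularizer

**Lemma 3.** *Fix a labeling $x$ and a partial labeling $x^*$. Let $z$ be a random labeling with $\Pr[z_v\ne x_v^*]\le\delta$ whenever $x^*_v\ne\bot$. From $x$ and $z$, one minimum cut computation gives a labeling $x^+$ with*

$$\mathbb E\operatorname{cost}(x^+)\le3\operatorname{cost}(x^*)+6\delta\operatorname{cost}(x).$$

*Proof.* Let $\lambda_v$ be $\varphi_v(x_v)$ plus the weight of the edges at $v$ that $x$ violates. Then $\sum_v\lambda_v\le2\operatorname{cost}(x)$.

Build an undirected network on $V\times\Lambda$, a source and a sink, with the following links.

- For each edge $e=(u,v)$ *satisfied by $x$* and each label $a$, join $(u,a)$ to $(v,\rho_e(a))$ with capacity $w_e$.
- Join the source to $(v,z_v)$ with capacity $\lambda_v$.
- Join $(v,a)$ to the sink with capacity $\varphi_v(a)+\lambda_v\mathbf 1[a\ne z_v]$.

Take a minimum cut. Let $U_v$ be the set of labels $a$ with $(v,a)$ on the source side. Set $x_v^+=a$ if $U_v=\{a\}$, and $x_v^+=x_v$ otherwise. Let $W$ be the weight of the edges violated by both $x$ and $z$. We claim that

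$$\operatorname{cost}(x^+)\le\text{(cut capacity)}+W. \tag{7}$$

At $v$ the cut pays $\sum_{a\in U_v}\varphi_v(a)$, and at least a further $\lambda_v$ unless $U_v=\{z_v\}$. Each term of $\operatorname{cost}(x^+)$ is covered by a separate part of the right side.

- The cost $\varphi_v(x^+_v)$ is paid by the first sum if $U_v$ is a singleton, and by $\lambda_v$ otherwise.
- Suppose $x$ satisfies $e$ and none of its links is cut. Then $U_v=\rho_e(U_u)$. Either both sets are matching singletons or both ends keep their old labels, so $x^+$ satisfies $e$.
- Suppose $x$ violates $e$. Either one end pays its $\lambda$, which includes $w_e$, or $x^+=z$ at both ends. In the second case any violation is counted in $W$.

This proves Eq. (7). Now compare with the cut that has $U_v=\{x_v^*\}$ at labeled vertices and $U_v=\emptyset$ at blank ones. A labeled vertex contributes $\varphi_v(x_v^*)+2\lambda_v\mathbf 1[z_v\ne x_v^*]$, and a blank vertex contributes $\lambda_v$.

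An edge satisfied by $x^*$ has no cut link and no blank end. Any other edge contributes at most $2w_e$ through its links and blank ends: through links if $x$ satisfies it, and through the $\lambda$ of its blank ends otherwise. The expected capacity is therefore at most $2\operatorname{cost}(x^*)+4\delta\operatorname{cost}(x)$.

Finally, an edge satisfied by $x^*$ is violated by $z$ with probability at most $2\delta$. Hence $\mathbb EW\le\operatorname{cost}(x^*)+2\delta\operatorname{cost}(x)$. □

**Algorithm 1** $\operatorname{Fuse}(\text{game},z,\gamma)$, for a connected game

1. If $|V|=1$, return a cheapest label.
2. Put $s=\lceil C_1/\gamma^2\rceil$, and apply Lemma 1 with list size $2s$.
3. If $|V'|=1$, lift a cheapest label and return it.
4. Split each list into two halves. Let $z^{(1)}_c$ and $z^{(2)}_c$ be the most frequent values of $\tau_u(z_u)$ in the two halves of $\mathcal L_c$.
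5. Compute $x=\operatorname{Fuse}(\text{coarse game},z^{(1)},1/2)$.
6. Apply Lemma 3 to $x$ and $z^{(2)}$ in the coarse game.
7. Return the lifting of $x^+$.

The absolute constant $C_1$ is chosen in Section 4.1.

### 3.3 Discussion and Extension

*Computational complexity:* There is one recursive call, and it has at most half as many vertices. The edges of the coarse game correspond to a subset of $E$. So there are $O(\log|V|)$ levels, each taking expected polynomial time. If $2s\ge|V|$, the algorithm stops at line 3, so the time bound is uniform in $\gamma$.

*Games over a group:* Call a game a *group game* if $\Lambda=\mathfrak S_k$, every $\rho_e$ is a right multiplication, and every $\varphi_v$ is constant. For such games the time is polynomial in $k$ rather than in $k!$.

In Lemma 1, all composed permutations are right multiplications and all surrogate vertex costs are constant. Propagating the root label is therefore optimal, and the coarse game is again a group game.

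In Lemma 3, the network without its source and sink splits into layers $\{(v,gx_v):v\in V\}$, one for each $g\in\mathfrak S_k$. At most $|V|$ layers touch the source, and the others can be left on the sink side.

*Regularization:* Eq. (1) uses one coefficient $\lambda$ for all samples. Lemma 3 sets $\lambda_v$ equal to the current residual at $v$. The damage from errors in the prior is then proportional to the current cost rather than to the total weight. This is why the guarantee is multiplicative.

## 4 Approximation Analysis of the Proposed Algorithms

### 4.1 Proof of Theorem 1

Connected components can be treated separately. Choose an integer $C_1\ge128$ so large that

$$\delta=e^{-C_1/16},\qquad A=C_0\log(8C_1)$$

satisfy $A\ge1$ and $\delta A\le1/12$. For $\gamma=1/2$ we prove the factor $6A$ by induction on $|V|$. The case $|V|=1$ is immediate. The inductive step will also give the bound for general $\gamma$.

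Condition on the coarsening, which is independent of $z$, and let $x'$ be as in Lemma 1. If $|V'|=1$, the output costs at most $\operatorname{cost}(x')$.

Otherwise consider $c$ with $x'_c\ne\bot$. In each half of its list, at least $7/8$ of the labels $\tau_u(z_u)$ favor $x'_c$ by $\gamma$. By Lemma 2, each of $z_c^{(1)}$ and $z_c^{(2)}$ differs from $x'_c$ with probability at most $\delta\le1/4$.

All half-lists are disjoint. Hence $z^{(1)}$ is a $\frac12$-prior for $x'$, and $z^{(2)}$ is independent of the labeling $x$ in line 5. Induction gives $\mathbb E\operatorname{cost}(x)\le6A\operatorname{cost}(x')$. Lemma 3 then gives

$$\mathbb E\operatorname{cost}(x^+)\le(3+36\delta A)\operatorname{cost}(x')\le6\operatorname{cost}(x').$$

Averaging over the coarsening bounds the expected output cost by $6C_0\log(2s)\operatorname{cost}(x^*)$. For $\gamma=1/2$ this factor is $6A$, which completes the induction. In general it is $O(\log(1/\gamma))$. □

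### 4.2 Proof of Theorem 2

Write $F^*=F(y^*,\pi^*)$ and $e_p(i)=\mathbf 1[\pi_p^*(h_p(i))\ne y_i^*]$. We construct a group game on the views, and then turn the prior on samples into a prior on permutations.

*Step 1: a game on the views.* For each ordered pair with $S_{pq}\ne\emptyset$, define

$$\Delta_{pq}(\sigma)=\nu\big(\{i\in S_{pq}:\sigma(h_p(i))\ne h_q(i)\}\big),\qquad w_{pq}=\beta_p\beta_q\,\nu(S_{pq}).$$

Put $d_p=\sum_qw_{pq}=\beta_pn_p$. Find a permutation $\sigma_{pq}$ minimizing $\Delta_{pq}$ by solving an assignment problem, and take $\sigma_{pp}$ to be the identity.

Call the pair *wrong* if $\sigma_{pq}$ differs from $\sigma^*_{pq}=(\pi_q^*)^{-1}\pi_p^*$. With $E_{pq}=\sum_{i\in S_{pq}}\nu_i(e_p(i)+e_q(i))$, we have

$$\Delta_{pq}(\sigma_{pq})\le\Delta_{pq}(\sigma_{pq}^*)\le E_{pq},\qquad\sum_{p,q}\beta_p\beta_qE_{pq}=2F^*. \tag{8}$$

For a wrong pair, the two permutations differ at two labels $a,a'$. By Eq. (3), the samples of $S_{pq}$ in the reference clusters $\pi_p^*(a)$ and $\pi_p^*(a')$ have weight at least $b\,\nu(S_{pq})$. Those with $e_p(i)=e_q(i)=0$ are counted by $\Delta_{pq}(\sigma_{pq})$. Thus $b\,\nu(S_{pq})\le2E_{pq}$, and

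$$\sum_{(p,q)\text{ wrong}}w_{pq}\le4F^*/b. \tag{9}$$

Let $\mathcal G_0$ be the group game with constraint $\pi_q=\pi_p\sigma_{pq}^{-1}$, of weight $w_{pq}$, for each overlapping pair $p\ne q$.

Given $\pi$, choose each $y_i$ by weighted plurality. This is at least as good as copying the label from a random view $q$ containing $i$, chosen with probability $\beta_q\nu_i$. By Eq. (8),

$$F(y,\pi)\le\sum_{p,q}\beta_p\beta_q\Delta_{pq}(\pi_q^{-1}\pi_p)\le2F^*+\operatorname{cost}_{\mathcal G_0}(\pi). \tag{10}$$

*Step 2: disjoint sets of voters.* Views share samples, so their prior labels are not independent. We therefore merge views until each remaining one has its own samples.

For each view $p$, form a *panel* $J_p$ by drawing one uniform sample from every base cluster of size at least $bn_p/4$. Since $b\le2/k$, we have $1\le|J_p|\le k$. Independently, each sample $i$ picks a view $q(i)$ containing it, taking $q$ with probability $\beta_q\nu_i$.

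Call $p$ *faulty* if any of the following holds:

- $\sum_{i\in S_p}e_p(i)>bn_p/2$;
- some $i\in J_p$ has $e_p(i)=1$;
- some $i\in J_p$ makes the pair $(p,q(i))$ wrong.

A sample of $S_p$ enters $J_p$ with probability at most $4/(bn_p)$. Bounding the three events in turn and using Eq. (9),

$$\mathbb E\sum_{p\text{ faulty}}d_p\le\frac{2F^*}{b}+\frac{4F^*}{b}+\frac{16F^*}{b^2}\le\frac{22F^*}{b^2}. \tag{11}$$

The panel of a non-faulty view covers at least $k-1$ base labels. To see this, multiply Eq. (3) by $\beta_q$ and sum over $q$. This shows that any two reference clusters contain at least $bn_p$ samples of $S_p$. Any two base clusters therefore contain at least $bn_p/2$, so one of them is sampled.

Now repeat the following until all views are grouped.

1. For each sample $i$, let $L(i)$ be the sum of $d_p$ over the ungrouped views with $i\in J_p$. Take an $i$ maximizing $L(i)$.
2. Among those views, choose a *leader* $r$ with probability $d_r/L(i)$.
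3. Its group consists of all ungrouped views whose panels meet $J_r$.

The panels of different leaders are disjoint. The new group has total $d$-weight at most $kL(i)$. So the expected weight that receives a faulty leader in this step is at most $k$ times the weight of the faulty views eligible to lead. Every eligible view joins the group, so it is eligible only once.

Call a view *lost* if it or its leader is faulty. By Eq. (11),

$$\mathbb E\sum_{p\text{ lost}}d_p\le22(k+1)F^*/b^2.$$

For $p$ in the group of $r$, take $i\in J_p\cap J_r$ and substitute

$$\pi_p=\pi_r\,\sigma_{r,q(i)}^{-1}\,\sigma_{p,q(i)}.$$

This turns $\mathcal G_0$ into a group game $\mathcal G_1$ on the leaders, with loops becoming constant costs. The reference $\pi^*$ obeys the substitution whenever $p$ is not lost.

Put $x^*_r=\pi_r^*$ at non-faulty leaders and $x^*_r=\bot$ at the others. A pair $(p,q)$ contributes to the cost of $x^*$ only if it is wrong or has a lost end. Hence

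$$\mathbb E\operatorname{cost}_{\mathcal G_1}(x^*)\le\frac{4F^*}{b}+\frac{44(k+1)F^*}{b^2}=O(kb^{-2})F^*. \tag{12}$$

*Step 3: a prior on permutations.* Apply Lemma 1 to each component of $\mathcal G_1$, with $s=\lceil300\gamma^{-2}\ln(4k)\rceil$. The prior has not been used yet, so we may condition on all choices made so far. Coarse games with one vertex are solved exactly. Consider a vertex $c$ of any other coarse game.

For $r\in\mathcal L_c$, the map $\tau_r$ is right multiplication by a known $g_r\in\mathfrak S_k$. Each $i\in J_r$ casts the vote $z_i$ for the image of the label $g_r^{-1}(h_r(i))$. Discard a label with the fewest votes, and decide the images of the other $k-1$ labels by plurality. Complete the result to a permutation $\hat z_c$, or use the identity if this is impossible.

Suppose $x'_c\ne\bot$. At least $15s/16$ listed leaders are *good*, meaning that they are non-faulty and satisfy $\pi_r^*g_r=x'_c$. For a good $r$ and $i\in J_r$,

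$$x'_c\big(g_r^{-1}(h_r(i))\big)=\pi_r^*(h_r(i))=y_i^*.$$

So the vote of $i$ favors the correct image by $\gamma$.

Each good leader misses at most one label. Hence at most one label receives fewer than $15s/32$ votes, and every retained label has at least that many. At most $s/16$ of its votes come from leaders that are not good, a fraction of at most $2/15<1/6$.

Lemma 2 and a union bound over the labels give $\Pr[\hat z_c=x'_c]\ge3/4$. Lists and panels are disjoint, so the $\hat z_c$ are independent. They form a $\frac12$-prior for $x'$.

Apply Theorem 1, lift the result to $\mathcal G_1$ and then to $\mathcal G_0$, and choose $y$ by plurality. By Lemma 1 and Eqs. (10) and (12),

$$\mathbb E\,F(y,\pi)\le2F^*+O(\log s)\cdot O(kb^{-2})F^*,$$

where $\log s=O(\log(k/\gamma))$.

Forming the pairwise confusion matrices takes $O(nm^2+m^2k^2)$ arithmetic operations. Every game used is a group game with at most $m$ vertices, so Section 3.3 gives the time bound. □

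### 4.3 Proof of Theorem 3

Flip each $z_i$ independently with probability $1/8$ to obtain $z'$. Each $z'_i$ is wrong with probability at most $3/16$, so $z'$ is a $\frac12$-prior. Theorem 2, applied to $z'$, gives $(\tilde y,\tilde\pi)$ with $\mathbb E\,F(\tilde y,\tilde\pi)=O(F^*)$.

Condition on $z'$ and on the algorithm's randomness. By Bayes' rule, each $z_i$ is now wrong with probability at most $7\delta/(1-\delta)\le8\delta$.

Let $Q$ be the set of pairs $(i,p)$ with $i\in S_p$ and $\tilde\pi_p(h_p(i))\ne\tilde y_i$. In Eq. (2), replace the indicator of each pair in $Q$ by

$$\mathbf 1[y_i\ne z_i]+\mathbf 1[\pi_p(h_p(i))\ne z_i].$$

Call the new objective $\tilde F$. The triangle inequality gives $F\le\tilde F$ everywhere, and also

$$\tilde F(y^*,\pi^*)\le F^*+2\sum_{(i,p)\in Q}\beta_p\mathbf 1[z_i\ne y_i^*].$$

Describe a solution by one bit per sample and per view, recording whether it differs from $(\tilde y,\tilde\pi)$. A pair outside $Q$ pays exactly when its two bits differ. The terms for pairs in $Q$ each depend on a single bit. Thus a minimum cut minimizes $\tilde F$ exactly, and its solution satisfies

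$$\mathbb E\,F(y,\pi)\le F^*+16\delta\,\mathbb E\,F(\tilde y,\tilde\pi)=(1+O(\delta))F^*.\qquad\square$$

## 5 Necessity of the Assumptions

In this section an algorithm *achieves a factor* if, for every instance and reference, it meets that factor with probability at least $1/2$. By Markov's inequality, our algorithms do so in worst-case polynomial time with a constant loss in the factor. The simulation used for part (b) follows the idea behind the hardness results of [11].

**Theorem 4.** *Consider Eq. (2) with the symmetric prior.*

*(a) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $k=2$, no algorithm running in time polynomial in the instance size and $1/\gamma$ achieves a constant factor independent of $\gamma$. In particular, no polynomial-time algorithm achieves a constant factor without a prior.*

*(b) Assume the randomized Exponential Time Hypothesis. There is $\gamma_0>0$ such that, for $k=3$, $\gamma\le\gamma_0$ and unrestricted overlaps, no polynomial-time algorithm achieves any finite factor.*

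*Proof.* Given a weighted graph without isolated vertices, make each vertex a sample. Make each edge a view of the same weight, which observes its two ends and gives them different base labels. Then $\min_\pi F(y,\pi)$ is the weight of the edges whose ends have equal labels.

(a) For $k=2$ this is Min-Uncut. Under the UGC, for every constant $C$ there is $\varepsilon>0$ for which it is NP-hard to distinguish an uncut fraction at most $\varepsilon$ from one greater than $C\varepsilon$ [5], [6]. For $\gamma=1/(10n)$, the symmetric prior is within total variation $1/10$ of uniform labels. Running the algorithm on uniform labels would therefore find a $C$-approximation with probability at least $2/5$. Repeating it would put NP in BPP.

(b) The hypothesis and the reductions of [24] give $c>0$ such that 3-coloring on $n$ vertices has no randomized algorithm with time $2^{cn}\operatorname{poly}(n)$. If the reference is a proper coloring, any finite factor forces the output to be a proper coloring.

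To simulate the prior, put each vertex in a set $I$ independently with probability $\gamma$, and label the other vertices uniformly. With probability at least $3/4$ we have $|I|\le4\gamma n$. In that case, run the algorithm on all $3^{|I|}$ labelings of $I$. One of them agrees with the reference, so a proper coloring is found with probability at least $1/4$. For $4\gamma\log_23<c$, a constant number of repetitions gives a contradiction. □

## 6 Conclusion

An independently noisy prior with any fixed positive advantage gives a constant-factor approximation for Unique Games. The same holds for incomplete late fusion with two clusters, and for any fixed number of clusters with balanced overlaps.

This gives a worst-case answer to the question of [1] about which priors help. The prior can be very inaccurate if its errors are independent. Under the hypotheses of Theorem 4(a), no prior computed in polynomial time from the base partitions can have the same effect.

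Our guarantees concern hard partitions, fixed weights and the algorithms above. They do not cover the orthogonal relaxation in Eq. (1) or its alternating solver. It remains open whether the factor $\log(1/\gamma)$ can be improved for fixed $\gamma$, and whether a sufficiently accurate prior removes the overlap condition for $k\ge3$.
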